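# The Exact Bias of Joint AoI and Diversity-based Client Scheduling in Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—In diversity-based federated learning (FL), the server stores the latest update of every client and schedules a subset whose stored updates have nearly the same average as the whole table. Ma, Wong, and Schober bounded the training error when this mismatch is at most $\epsilon$ and the age of information (AoI) is at most $\beta$. Their bound is exponential in $\beta$, and its bias term does not depend on $\beta$. We prove a bound whose vanishing terms depend on $\beta$ and the number of rounds $T$ through $\beta/T$, and we determine the worst-case bias exactly. Suppose a fraction $\pi$ of many equally weighted, $\mu$-strongly convex clients is scheduled, and each takes $E$ local steps with noise variance $\sigma^2$. Then this bias is $(\epsilon+\sigma\sqrt{(1-\pi)(\beta\pi-1)/E})^2/(2\mu)$. We also give its value for arbitrary weights and noise levels. The growth with $\beta$ shows that the earlier bias term is invalid for adaptive schedulers. Finally, a small change to the diversity cost reduces the worst-case bias to $\epsilon^2/(2\mu)$.**

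***Index Terms*—Age of information (AoI), client scheduling, diversity, federated learning, lower bounds, selection bias.**

## I. Introduction

In federated learning (FL) [1], a parameter server (PS) trains a model with only a few clients per communication round. When the local datasets differ, it is useful to schedule clients that together represent the population. Clustered sampling [2] and DivFL [3] do this with the most recent update of each client, called its *representative gradient*. For strongly convex losses, the error bound in [3] is $\mathcal O(1/T)+\mathcal O(\epsilon)$ after $T$ rounds. There, $\epsilon$ bounds the approximation error of the true current gradients, which the PS cannot observe.

Ma, Wong, and Schober [4, Theorem 3] instead use two observable quantities. These are a bound $\epsilon$ on the approximation error of the stored gradients and a bound $\beta$ on their age of information (AoI). They state that

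$$\mathbb E[F(w_{TE})]-F^*\le \mathcal O\Big(\frac{4^\beta\beta^2}{T}\Big)+4\kappa E\Big(\frac{G_0}{\mu}+J\Big)(\epsilon+4\sigma). \tag{1}$$

Here $\kappa$ is the condition number, $E$ is the number of local steps, $\sigma^2$ and $G_0^2$ bound the variance and second moment of the stochastic gradients, and $J$ is a constant. The last term is the *bias term*.

Sharper bounds are known in two related settings. In the first, the true bias of the update is assumed to be small, and the limiting error is quadratic in that bias [5]. Xu *et al.* [6] obtain a bound of this kind for determinantal scheduling, and control the bias when all gradients are fresh. In the second, the PS averages the entire table of stored updates. MIFA [7] and streaming incremental aggregated gradient [8] then attain an error of order $\beta\sigma^2/(NT)$ with $N$ clients. Those analyses treat the reporting times as independent of the gradient noise.

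Neither setting covers a diversity-based scheduler, because such a scheduler *reads the noisy table*. It can keep an upward error for $\beta$ rounds and overwrite a downward error at once. The table is then biased even though every report is unbiased. We quantify this effect exactly. Our contributions are as follows:

- For the algorithm and learning rates of [4], we remove the exponential dependence on $\beta$ and the bounded-gradient assumption (Theorem 1). For schedules fixed in advance, the bias term becomes $\epsilon^2/(2\mu)$.
- For adaptive schedulers with a fixed number of clients per round, we find the worst-case bias, including its constant, for arbitrary client weights and noise levels (Theorem 2). It follows that (1) fails for adaptive schedulers (Corollary 1).
- We propose a modified diversity cost whose worst-case bias is exactly $\epsilon^2/(2\mu)$, even for adaptive schedulers (Theorem 3).

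Several of our tools have precedents. Bias from adaptive sampling is well known for bandits [9], and Lemma 2 is a sequential analogue of the Cauchy–Schwarz bound on the selection differential [10]. We use a virtual iterate in the spirit of [11] and condition on an earlier iterate as in [8]. The modified cost resembles first-visit estimation [12], and the noise in our lower bound is a discrete parabolic martingale, *cf.* [13].

Section II presents the model. Section III gives the convergence bound, and Section IV gives the exact bias and the modified cost. Section V compares the results, and Section VI concludes. The Appendix contains the proof of Lemma 3.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$, and $\mathbb 1(\cdot)$ is the indicator function. The letter $c$ denotes an absolute constant that may change between occurrences, and $a\lesssim b$ means $a\le cb$.

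## II. System Model and Problem Formulation

### A. System Model

*1) Federated Learning Model:* The objective is $F=\sum_{n=1}^Np_nF_n$, where $p_n>0$ and $\sum_np_n=1$. Its minimizer is $w^*$, and $F^*=F(w^*)$. In round $t\ge1$, the PS sends $x_t\triangleq w_{(t-1)E}$ to a set $\mathcal M_t$ of clients. Let $u_t^n=\mathbb 1(n\in\mathcal M_t)$. Each scheduled client takes $E$ stochastic gradient steps with learning rates $\eta_{(t-1)E},\dots,\eta_{tE-1}$. Its report $q_t^n$ is $x_t$ minus its final local model. The PS sets

$$x_{t+1}=x_t-\frac1{|\mathcal M_t|}\sum_{n\in\mathcal M_t}q_t^n. \tag{2}$$

*2) Assumptions:* Let $\mathcal F_t$ be the history up to and including the choice of $\mathcal M_t$. This choice may depend on all earlier reports and on the channel states.

- **Assumption 1.** Each $F_n$ is $L$-smooth.
- **Assumption 2.** Each $F_n$ is $\mu$-strongly convex.
- **Assumption 3.** Given $\mathcal F_t$, the local runs are independent. Given $\mathcal F_t$ and the earlier local steps, each stochastic gradient of client $n$ is unbiased and has variance at most $\sigma_n^2$.

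We write $\kappa=L/\mu$, $\sigma=\max_n\sigma_n$, and $\bar\sigma=\sigma/\sqrt E$.

*3) Learning Rates:* As in [4], let $\gamma=\max(8\kappa,E)-1$ and $\eta_k=2/(\mu(\gamma+k))$, with $\eta_k=\eta_0$ for $k<0$. Define

$$C_t=\sum_{i=0}^{E-1}\eta_{(t-1)E+i},\qquad h_t=\frac{2}{\mu(t+\gamma/E)}.$$

Then $\eta_k<1/L$, $\gamma/E\le8\kappa$, and $h_t\le C_t\le h_{t-1}$ for $t\ge1$.

*4) AoI and Diversity Cost:* The AoI is $a_t^n=\min\{i\ge1: n\in\mathcal M_{t-i}\}$, where $\mathcal M_0$ contains all clients and $q_0^n=0$. The representative gradient is $\hat q_t^n=q^n_{t-a_t^n}$. The diversity cost is $\|e_t\|$, where

$$e_t=\frac1{|\mathcal M_t|}\sum_{n\in\mathcal M_t}\hat q_t^n-r_t,\qquad r_t=\sum_np_n\hat q_t^n. \tag{3}$$

We call $r_t$ the *reference*.

### B. Problem Formulation

Fix integers $1\le m\le M\le N$ and $\beta\ge N/M$. A scheduler is *admissible* if, almost surely and in every round considered,

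$$\text{C1: } m\le|\mathcal M_t|\le M,\qquad \text{C2: } \max_na_t^n\le\beta,\qquad \text{C3: } \|e_t\|\le\epsilon C_{t-\beta}.$$

With $m=1$, these are the scheduling hypotheses of (1). The online algorithm in [4] uses $m=M$. The condition $\beta\ge N/M$ is necessary for C1 and C2 to hold beyond round $\beta$.

**Definition 1** (Worst-case Bias)**.** Let $m=M$. The *$K$-fold replica* of the system replaces client $n$ by a class of $K$ clients, each with weight $p_n/K$ and noise level $\sigma_n$. It schedules $KM$ clients per round. The *worst-case bias* $\mathcal B^*$ is the supremum of $\limsup_{T\to\infty}(\mathbb E[F(w_{TE})]-F^*)$ over all $K$, all losses and stochastic gradients satisfying Assumptions 1–3, and all admissible schedulers.

## III. Convergence Analysis

Let $\Gamma_t=\sigma+\max_n\|\nabla F_n(x_t)\|$, and let $G>0$ be any upper bound on $\sup_t\|\Gamma_t\|_2$. Lemma 1 supplies an explicit $G$ that is valid for every scheduler. Let $P$ be the sum of the $N-m$ largest values of $p_n^2$, and define

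$$\chi=\sqrt{P(M\beta-N)},\qquad \Omega=\frac{1-m/M}{\sqrt m},\qquad V=\|p\|^2+\Omega^2 .$$

**Theorem 1.** Let Assumptions 1–3 hold, and let the scheduler be admissible in rounds $1,\dots,T$. With $B=\epsilon+\bar\sigma(\chi+\sqrt{2M}\,\Omega)$, we have

$$\mathbb E[F(w_{TE})]-F^*\le\frac1{2\mu}\Big(B+\frac{c\kappa\beta G}{T}\Big)^2+\frac{c\kappa\beta V\sigma^2}{\mu ET}. \tag{4}$$

If the sets $\mathcal M_t$ are deterministic, then (4) holds with $B=\epsilon$. In both cases, $\frac\mu2\mathbb E\|w_{TE}-w^*\|^2$ satisfies the same bound without the factor $\kappa$ in the last term.

For equal weights and $m=M=\pi N$, we have $\Omega=0$, $V=1/N$, and $\chi^2=(1-\pi)(\beta\pi-1)$.

The proof uses three lemmas. Define the noise of a report as $\xi_t^n=q_t^n-\mathbb E[q_t^n\mid\mathcal F_t]$ for $n\in\mathcal M_t$, and set $\xi_t^n=0$ otherwise. Let $\hat\xi_t^n=\xi^n_{t-a_t^n}$. By Assumption 3, the terms of a sum of the $\xi_j^n$ with $\mathcal F_j$-measurable coefficients are centered and orthogonal.

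**Lemma 1** (Local Updates)**.** For $n\in\mathcal M_t$,

$$\mathbb E[\|q_t^n\|^2\mid\mathcal F_t]\le C_t^2\Gamma_t^2,\qquad \|q_t^n-\xi_t^n-C_t\nabla F_n(x_t)\|\le LC_t^2\Gamma_t, \tag{5}$$

$$\mathbb E[\|\xi_t^n\|^2\mid\mathcal F_t]\le h_{t-1}^2\sigma_n^2/E. \tag{6}$$

Moreover, with $\zeta=\max_n\|\nabla F_n(w^*)\|$, we have $\|\Gamma_t\|_2\le L\|w_0-w^*\|+2\kappa\zeta+2\sqrt\kappa\,\sigma$.

*Proof:* The map $w\mapsto w-\eta_k\nabla F_n(w)$ is $(1-\mu\eta_k)$-Lipschitz. Hence one local step increases the conditional root-mean-square distance from $x_t$ by at most $\eta_k\Gamma_t$. This distance therefore never exceeds $C_t\Gamma_t$, which gives the first bound in (5). The second follows by unbiasedness and smoothness.

Next, compare the local run with the noiseless run from $x_t$. Their conditional mean squared distance grows by at most $\eta_k^2\sigma_n^2$ per step. The noiseless run is $\mathcal F_t$-measurable, so (6) follows.

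Finally, conditionally on the past, a local step from $w$ to $w^+$ satisfies

$$\begin{aligned}\mathbb E\|w^+-w^*\|^2&\le\big((1-\mu\eta_k)\|w-w^*\|+\eta_k\zeta\big)^2+\eta_k^2\sigma^2\\&\le(1-\mu\eta_k)\|w-w^*\|^2+\mu\eta_kR^2,\end{aligned}$$

where $R^2=\zeta^2/\mu^2+\sigma^2/(\mu L)$. By (2), convexity, and induction, $\|x_t-w^*\|_2\le\max(\|w_0-w^*\|,R)$. Now use $\Gamma_t\le\sigma+\zeta+L\|x_t-w^*\|$. ∎

**Lemma 2** (Bias of the Table)**.** Let C1 and C2 hold, let $1\le s\le t-\beta$, and put $y_j^n=\mathbb E[u_j^n\mid\mathcal F_s]$. Then

$$\big\|\mathbb E[\hat\xi_t^n\mid\mathcal F_s]\big\|\le\frac{h_{s-1}\sigma_n}{\sqrt E}\sqrt{(1-y_{t-1}^n)\Big(\sum_{j=t-\beta}^{t-1}y_j^n-1\Big)}. \tag{7}$$

Furthermore, $Y_t=\sum_np_n\hat\xi_t^n$ satisfies

$$\|\mathbb E[Y_t\mid\mathcal F_s]\|\le h_{s-1}\bar\sigma\chi,\qquad \|Y_t\|_2\le h_{s-1}\bar\sigma(\|p\|+4\chi). \tag{8}$$

*Proof:* To prove (7), condition on $\mathcal F_s$, omit the index $n$, and let $j$ range over $t-\beta,\dots,t-2$. Put $I_j=\mathbb 1(a_t=t-j)\le u_j$, $f=1-y_{t-1}$, and $k=\sum_jy_j$. Then

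$$\hat\xi_t=\xi_{t-1}+\sum_jI_j\xi_j,\qquad \mathbb E\sum_jI_j=f\le k.$$

The case $k=0$ is immediate. Otherwise, since every $u_j\xi_j=\xi_j$ is centered,

$$\mathbb E\hat\xi_t=\mathbb E\sum_j\Big(I_j-\frac fku_j\Big)\xi_j,\qquad \mathbb E\sum_j\Big(I_j-\frac fku_j\Big)^2=\frac{f(k-f)}k .$$

By (6), $\mathbb E\sum_j\|\xi_j\|^2\le kh_{s-1}^2\sigma_n^2/E$. The Cauchy–Schwarz inequality gives (7).

Let $D=M\beta-N$. Constraint C1 implies

$$\sum_np_n^2(1-y^n_{t-1})\le P,\qquad \sum_n\Big(\sum_{j=t-\beta}^{t-1}y_j^n-1\Big)\le D.$$

Another application of Cauchy–Schwarz gives the first bound in (8). For the second, we measure noise in units of $h_{s-1}\bar\sigma$ and consider two cases.

Suppose $M\ge2N/3$. The clients in $\mathcal M_{t-1}$ contribute at most $\|p\|$ to $\|Y_t\|_2$, by orthogonality. The squared norm of the remaining part is at most $P\sum_{j=t-\beta}^{t-2}\sum_n\|\xi_j^n\|^2$. Its mean is at most $PM(\beta-1)\le2PD=2\chi^2$.

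Suppose $M<2N/3$, so that $\|p\|^2\le3P$. Let $\check\xi^n$ be the noise of the *first* report of client $n$ in rounds $t-\beta,\dots,t-1$. At most $D$ reports in these rounds are not first reports. Let $\mathcal A$ be the set of clients that make them. Then

$$Y_t=\sum_np_n\check\xi^n-\sum_{n\in\mathcal A}p_n\check\xi^n+\sum_{n\in\mathcal A}p_n\hat\xi_t^n .$$

Whether a report in round $j$ is a first report is $\mathcal F_j$-measurable. Thus the first sum has mean square at most $\|p\|^2$. The squared norms of the other two are at most $D\sum_np_n^2\|\check\xi^n\|^2$ and $\|p\|^2\sum_{\text{not first}}\|\xi_j^n\|^2$, respectively. Each has mean at most $D\|p\|^2\le3\chi^2$. ∎

The next step is an exact identity. Define

$$S_t=\frac1M\sum_n\hat q_t^n,\qquad z_t=x_t+S_t,\qquad \omega_t=\frac1{|\mathcal M_t|}-\frac1M .$$

Since $S_{t+1}-S_t=\frac1M\sum_{n\in\mathcal M_t}(q_t^n-\hat q_t^n)$, equations (2) and (3) give

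$$z_{t+1}=z_t-r_t-e_t-\omega_t\sum_{n\in\mathcal M_t}(q_t^n-\hat q_t^n). \tag{9}$$

When $m=M$, the last term vanishes, so $z_t$ follows the reference up to $e_t$.

For later use, we allow any reference that for $t>\beta$ has the form $r_t=\sum_np_nq^n_{j(n,t)}$. Here $j(n,t)\in[t-2\beta,t-1]$ is a round in which client $n$ reported. Identity (9) is unchanged. Set

$$Y_t=\sum_np_n\xi^n_{j(n,t)},\qquad Z_t=\omega_t\sum_{n\in\mathcal M_t}\xi_t^n,\qquad \hat Z_t=\omega_t\sum_{n\in\mathcal M_t}\hat\xi_t^n .$$

Let $(\Phi,\Lambda)$ be either $(F-F^*,\,L)$ or $(\frac\mu2\|\cdot-w^*\|^2,\,\mu)$.

**Lemma 3** (Descent over Blocks)**.** Let C1 and C2 hold, let $\ell\ge2\beta$ be an integer, and let $0\le B,\varsigma\le10G$. Suppose that, for $2\ell\le t\le T+1-\ell$,

$$\frac1\ell\sum_{j=t}^{t+\ell-1}(e_j+Y_j+Z_j-\hat Z_j)=h_{t-\ell-1}(b_t+\psi_t), \tag{10}$$

where $\|b_t\|_2\le B$, $\|\psi_t\|_2\le\varsigma$, and $\mathbb E[\psi_t\mid\mathcal F_{t-\ell}]=0$. Then

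$$\mathbb E[\Phi(w_{TE})]\le\frac1{2\mu}\Big(B+\frac{c\kappa\ell G}T\Big)^2+\frac{c\Lambda\ell\varsigma^2}{\mu^2T}.$$

*Proof:* See the Appendix. ∎

*Proof of Theorem 1:* Since $\Phi\le\|\nabla F\|^2/(2\mu)$, we always have $\mathbb E[\Phi(w_{TE})]\le G^2/(2\mu)$. We may therefore assume $B\le G$. Take $\ell=2\beta$, $s=t-\ell$, and $h=h_{s-1}$. In (10), assign $e_j+\mathbb E[Y_j\mid\mathcal F_s]-\hat Z_j$ to $b_t$ and the remainder to $\psi_t$.

By C3, $\|e_j\|\le\epsilon h$. Since $\omega_j^2|\mathcal M_j|\le\Omega^2$, orthogonality gives $\|Z_j\|_2\le h\bar\sigma\Omega$. A report appears in $\hat Z_j$ only in the round in which it is overwritten, and hence at most once. By Cauchy–Schwarz,

$$\mathbb E\Big\|\sum_{j=t}^{t+\ell-1}\hat Z_j\Big\|^2\le\ell\Omega^2\sum_{j=t-\ell}^{t+\ell-1}\sum_n\mathbb E\|\xi_j^n\|^2\le2M\ell^2\Omega^2h^2\bar\sigma^2 .$$

Together with (8), these bounds give $\|b_t\|_2\le B$ and $\|\psi_t\|_2\le\varsigma\triangleq4B+\sqrt{2V}\bar\sigma\le6G$. Apply Lemma 3. The part of $\varsigma^2$ that is of order $B^2\le BG$ is absorbed into the square in (4).

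If the schedule is deterministic, then $Y_j$, $Z_j$, and $\hat Z_j$ are all centered given $\mathcal F_s$. Assign them to $\psi_t$, and take $B=\epsilon$ and $\varsigma=\bar\sigma(\|p\|+2\Omega)$. ∎

## IV. Exact Bias and the First-report Reference

### A. Worst-case Bias

For $m=M$, define

$$\Psi=\max\Big\{\sum_{n=1}^N\frac{p_n\sigma_n}{\sqrt E}\sqrt{(1-\pi_n)(\beta\pi_n-1)}\ :\ \frac1\beta\le\pi_n\le1,\ \sum_{n=1}^N\pi_n=M\Big\}. \tag{11}$$

The variable $\pi_n$ represents how often client $n$ is scheduled. The objective is concave, so $\Psi$ is the same for every replica. For equal weights and noise levels, concavity also gives $\Psi=\bar\sigma\sqrt{(1-\pi)(\beta\pi-1)}$ with $\pi=M/N$.

**Theorem 2.** Let $m=M$, $M<N<M\beta$, and $\epsilon>0$. Then

$$\mathcal B^*=\frac{(\epsilon+\Psi)^2}{2\mu}.$$

The supremum is approached by one-dimensional quadratic losses with bounded noise.

*Proof:* We prove the upper bound first and then construct a matching instance.

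*1) Upper Bound:* Since $\Psi$ is the same for every replica, it suffices to treat $K=1$. Here $Z_j=\hat Z_j=0$. Take any $\ell\ge2\beta$ and split (10) as in the proof of Theorem 1.

Put $\pi_n=\frac1\ell\sum_{j=t}^{t+\ell-1}y_{j-1}^n$, so that $\pi_n\in[0,1]$ and $\sum_n\pi_n=M$. The average over the block of the nonnegative numbers $\sum_{i=j-\beta}^{j-1}y_i^n-1$ is at most $\beta\pi_n-1+\beta^2/\ell$. Thus (7) and Cauchy–Schwarz give $\|b_t\|\le\epsilon+\Psi_\ell$. Here $\Psi_\ell$ is (11) with $\beta\pi_n-1$ increased by $\beta^2/\ell$, both in the objective and in the constraint $\beta\pi_n-1\ge0$.

By (8), $\|\psi_t\|_2$ is uniformly bounded. After enlarging $G$ if necessary, Lemma 3 bounds the limiting error by $(\epsilon+\Psi_\ell)^2/(2\mu)$. By compactness, $\Psi_\ell\to\Psi$ as $\ell\to\infty$.

*2) Clients:* Choose rational $\pi_n\in(1/\beta,1)$ with $\sum_n\pi_n=M$. Such points are dense in the feasible set of (11). Fix a small rational $\varrho>0$, and put $W=\varrho K$.

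In the $K$-fold replica, client $i$ has loss $\frac\mu2w^2+c_iw$. Class 1 contains $4W$ noiseless *balancers*, arranged in pairs with $c_i=\pm H$. All other clients are *workers*, with $c_i=0$. Hence $F(w)=\mu w^2/2$. We start from $w_0=0$.

In each round, we schedule $3W$ balancers and $M_n$ of the $N_n$ workers of class $n$, where

$$(N_1,M_1)=(K-4W,\ K\pi_1-3W),\qquad (N_n,M_n)=(K,\ K\pi_n)\quad(n\ge2).$$

Put $k_n=(N_n-M_n)/(\beta-1)$ and $\theta_n=k_n/M_n$. The numbers $\theta_n$ do not depend on $K$, and they lie in $(0,1)$ when $\varrho$ is small. We take $K$ large, such that all these counts are integers and $W$ is even.

*3) Noise:* For a worker of class $n$, define positive numbers $R_1,\dots,R_E$ and a starting value $U_0$ by

$$R_E^2=\frac{E\sigma_n^2}{4\theta_n(1-\theta_n)},\qquad U_0=(2\theta_n-1)R_E,\qquad R_k^2=U_0^2+k\sigma_n^2 .$$

The first and last formulas agree at $k=E$. Let $U_k=\pm R_k$ with conditional probabilities $(1\pm U_{k-1}/R_k)/2$. The gradient noise in local step $k$ is $U_k-U_{k-1}$, which has conditional mean zero and variance $\sigma_n^2$. If $\sigma_n=0$, we use zero noise. Different workers and rounds use independent copies. All noise values are bounded by some $A$ that does not depend on $K$.

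Let $\bar\Xi=(U_E-U_0)/E$ be the average noise in a round, and call the report *marked* if $U_E=R_E$. Since $\mathbb E[U_E]=U_0$,

$$\mathbb P(\text{marked})=\theta_n,\qquad \mathbb E[\bar\Xi\,\mathbb 1(\text{marked})]=\sigma_n\sqrt{\theta_n(1-\theta_n)/E}. \tag{12}$$

The noise is switched off before a round $t_1>2\beta$, to be chosen below.

*4) Scheduling the Workers:* After round $t$, the $k_n$ workers of class $n$ with the largest reports in that round are *parked* until round $t+\beta$. The other $M_n-k_n$ are scheduled again, together with the $k_n$ that return. The workers not scheduled in round 1 enter in groups of $k_n$ in rounds $2,\dots,\beta$. Every AoI is at most $\beta$.

*5) Scheduling the Balancers:* Divide the balancers into two teams of $W$ pairs. In each round, one team is scheduled in full and the other supplies $W$ members. The teams alternate roles, so their AoI is at most $2\le\beta$. The offset

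$$f_t=\frac1{KM}\sum_{i\in\mathcal M_t}c_i$$

can be set to any of $W+1$ equally spaced points spanning $[-\bar f,\bar f]$, where $\bar f=H\varrho/M$. Choose $H$ so that $\bar f\ge2A+2\epsilon$. Fix $0<\iota<\epsilon/2$, and take $K$ so large that the spacing is at most $\iota$.

Before round $t_1$, schedule the balancers in pairs. Then $x_t=0$ and $e_t=0$.

For later rounds, note that every local iterate satisfies $|\mu w|\le H+A$. Moreover,

$$q_t^i=\alpha_t(\mu x_t+c_i)+\xi_t^i,\qquad \mu\alpha_t=1-\prod_{k=(t-1)E}^{tE-1}(1-\mu\eta_k).$$

As $t\to\infty$, we have $\alpha_t/h_t\to1$, $\xi_t^i=h_t(\bar\Xi_t^i+o(1))$, and $x_{t+1}-x_t=o(1)$. These error terms have deterministic bounds that do not depend on $t_1$ or on the schedule. Writing $\tilde p_i$ for the weights of the replica, we obtain

$$\frac{e_t}{h_t}=f_t-\Theta_t+o(1),\qquad \Theta_t\triangleq\frac1{h_t}\sum_i\Big(\tilde p_i-\frac{u_t^i}{KM}\Big)\hat\xi_t^i. \tag{13}$$

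The PS can compute $\Theta_t$ from past reports. It does not depend on which balancers are chosen, and $|\Theta_t|\le2A+o(1)$.

Choose $t_1$ so that, for $t\ge t_1$, we have $|\Theta_t|\le2A+\epsilon$ and the error term in (13) is at most $\iota/2$ in magnitude. Let $f_t$ be the largest available point not exceeding $\Theta_t+\epsilon-\iota$. Then

$$f_t\ge\Theta_t+\epsilon-2\iota,\qquad |e_t|\le(\epsilon-\iota/2)h_t\le(\epsilon-\iota/2)C_{t-\beta}. \tag{14}$$

The scheduler is thus admissible on every sample path.

*6) Resulting Bias:* Let $\Pi_j^n$ be the sum of $\xi_j^i$ over the workers of class $n$ parked after round $j$. Then $\mathbb E[\Pi_j^n]/h_j$ converges to $\Pi^n$, the expected sum of the $k_n$ largest among $M_n$ independent copies of $\bar\Xi$.

The expected absolute difference between the number of marked copies and $k_n$ is at most $\sqrt{M_n}$. Adjusting the marked set to size $k_n$ and using (12), we get

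$$\Pi^n\ge M_n\sigma_n\sqrt{\theta_n(1-\theta_n)/E}-A\sqrt{M_n}.$$

In round $t$, the stored noise of class $n$ sums to the total noise of its reports in round $t-1$, which is centered, plus $\Pi^n_{t-2}+\dots+\Pi^n_{t-\beta}$. For the scheduled workers alone, it sums to the same centered term plus $\Pi^n_{t-\beta}-\Pi^n_{t-1}$. Therefore

$$\lim_{t\to\infty}\mathbb E[\Theta_t]=\sum_n\frac{p_n(\beta-1)\Pi^n}{K}\ge\Psi'-\frac{A\beta}{\sqrt K},$$

where

$$\Psi'=\sum_n\frac{p_n\sigma_n}{K\sqrt E}\sqrt{(N_n-M_n)(\beta M_n-N_n)} .$$

Now $\mathbb E[x_{t+1}]=(1-\mu\alpha_t)\mathbb E[x_t]-\alpha_t\mathbb E[f_t]$ and $\sum_t\alpha_t=\infty$. Hence $\limsup_t\mu\mathbb E[x_t]\le-\liminf_t\mathbb E[f_t]$. For large $K$, (14) and Jensen's inequality yield

$$\liminf_{T\to\infty}\big(\mathbb E[F(w_{TE})]-F^*\big)\ge\frac1{2\mu}\Big(\epsilon+\Psi'-2\iota-\frac{A\beta}{\sqrt K}\Big)^2. \tag{15}$$

Let $K\to\infty$, then $\iota\to0$, and then $\varrho\to0$. The number $\Psi'$ tends to the objective of (11) at $(\pi_n)$. Taking the supremum over $(\pi_n)$ completes the proof. ∎

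For $E=1$, the noise above is independent and identically distributed (IID) from round $t_1$ on. For $E>1$, requiring IID noise loses at most a factor $\sqrt2$ in $\Psi$. To see this, let $\theta_n\le1/2$ and use centered Bernoulli$(\vartheta)$ noise scaled to variance $\sigma_n^2$, with $1-(1-\vartheta)^E=\theta_n$. Mark the reports with at least one success. Since $\vartheta\ge\theta_n/E$, the expectation in (12) becomes

$$\sigma_n(1-\theta_n)\sqrt{\vartheta/(1-\vartheta)}\ge\sigma_n\sqrt{\theta_n(1-\theta_n)/(2E)}.$$

For $\theta_n>1/2$, apply this with $1-\theta_n$, negate the noise, and mark the complement.

**Corollary 1.** For every integer $\beta\ge3$, there is an instance with uniform sampling from equally sized finite datasets, $L=\mu=E=1$, $\epsilon=\sigma=(\beta-2)^{-1/2}$, and stochastic gradients bounded by $100$ along all iterates, on which an admissible scheduler has

$$\liminf_{T\to\infty}\big(\mathbb E[F(w_{TE})]-F^*\big)\ge1/32 .$$

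*Proof:* Use the construction with $N=2$, $M=1$, $p_n=\pi_n=1/2$, $\sigma_1=0$, $\sigma_2=\sigma$, and $\varrho=1/12$. Then $\theta_1=5/(3(\beta-1))$, $\theta_2=1/(\beta-1)$, and $\Psi'=1/4$. The noise $\Xi$ of class 2 is uniform over a dataset containing one value $1$ and $\beta-2$ values $-1/(\beta-2)$. Class 1 uses $\beta-1$ zeros. We can take $A=1$ and $H=48$, so the gradients are bounded by $98$. Apply (15) with $2\iota+\beta/\sqrt K\le\epsilon$.

It remains to realize the switch at $t_1$ with fixed sample losses. Add a second coordinate $w'$, initialized at $\iota/2$, and use the sample loss

$$\tfrac12(w^2+w'^2)+c_iw+\Xi\,w\,\varphi(w').$$

Consider the decreasing sequence $w'_k=\frac\iota2\prod_{j<k}(1-\eta_j)$. Choose $\varphi$ smooth, equal to $0$ for $w'\ge w'_{t_1-2}$ and to $1$ for $w'\le w'_{t_1-1}$. Its derivative vanishes at every $w'_k$, so the second coordinate follows this sequence and the noise starts in round $t_1$. The second coordinate adds at most $(\iota/2)C_{t-\beta}$ to the diversity cost, which (14) allows. ∎

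On these instances, the bias term of (1) is $20(100+J)/\sqrt{\beta-2}$. Thus (1) is false for large $\beta$ if $J$ is independent of $\beta$. In [4], $J$ serves only to bound the mean distance of the iterates from $w^*$ by $G_0/\mu+J$, and any $J>0$ does so here. The step that fails is [4, Lemma 2], which applies an estimate for a fixed round to the random round $t-a_t^n$.

### B. First-report Reference

The term $\Psi$ arises because the scheduler decides how long a report stays in $r_t$ after seeing its noise. We remove this freedom.

**Definition 2** (First-report Reference)**.** Divide time into frames of $\beta$ rounds. From the second frame on, let $r_t=\sum_np_n\check q^n$, where $\check q^n$ is the *first* report of client $n$ in the previous frame. In the first frame, keep the reference in (3).

These reports exist by C2. The PS needs two additional model-sized vectors and one bit per client. The aggregation rule (2) is unchanged, and the diversity cost is still the distance from the average of the selected table entries to a known vector.

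**Theorem 3.** Let Assumptions 1–3 hold, and let C1–C3 hold with the first-report reference. Then both bounds of Theorem 1 hold for every adaptive scheduler with $B=\epsilon+\bar\sigma\sqrt{2M}\,\Omega$. In particular, $B=\epsilon$ when $m=M$. Under the conditions of Theorem 2, the worst-case bias is exactly $\epsilon^2/(2\mu)$.

*Proof:* Whether a report in round $i$ is the client's first in its frame is $\mathcal F_i$-measurable. For $j\ge t$, the reports in $r_j$ are made after round $t-2\beta$. Hence

$$\mathbb E[Y_j\mid\mathcal F_{t-2\beta}]=0,\qquad \|Y_j\|_2\le h_{t-2\beta-1}\bar\sigma\|p\|.$$

This is (8) with $\chi=0$, so the proof of Theorem 1 applies.

For the lower bound, use the construction of Theorem 2 with zero noise. The pairs of balancers still cancel before round $t_1$. Afterwards $r_t=h_t(\mu x_t+o(1))$, so (13)–(15) hold with $\Theta_t=\Psi'=A=0$. ∎

## V. Performance Comparison

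*1) Bias Term:* For equal weights and noise levels and $m=M=\pi N$, with $1/\beta<\pi<1$ and $\epsilon>0$, the results are as follows.

| Setting | Bias term | Status |
|---|---|---|
| [4, Theorem 3] | $4\kappa E(G_0/\mu+J)(\epsilon+4\sigma)$ | Fails for adaptive schedulers |
| Schedule fixed in advance | $\epsilon^2/(2\mu)$ | Exact |
| Adaptive, reference (3) | $\big(\epsilon+\sigma\sqrt{(1-\pi)(\beta\pi-1)/E}\big)^2/(2\mu)$ | Exact |
| Adaptive, first-report reference | $\epsilon^2/(2\mu)$ | Exact |

The second row is exact because our construction is deterministic when the noise is zero. For the parameters $N=100$, $M=10$, $E=50$, and $\beta=50$ used in [4], the third row is at most $(\epsilon+0.27\sigma)^2/(2\mu)$.

The two references can also be compared on a single instance. In Corollary 1, keep the worker schedule and let the balancers track the first-report reference. The corresponding $\Theta_t$ is still at most $2A+o(1)$ in magnitude, so C3 is met with the same $\epsilon$. The limiting error falls from at least $1/32$ to at most $1/(2(\beta-2))$.

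*2) Convergence Speed:* For a given $B$, the number of rounds that (4) needs to come within a fixed distance of its bias term is linear in $\beta$. In (1), it is of order $4^\beta\beta^2$.

Linear growth cannot be avoided. Take two equally weighted noiseless clients with losses $\mu w^2/2$ and $\mu w^2/2+Gw$, and let $w_0=0$ and $M=1$. Scheduling only the first client is admissible with $\epsilon=0$ for $\beta$ rounds, and the error stays at $G^2/(8\mu)$.

For equal weights and $m=M$, the variance term of our distance bound is of order $\beta\sigma^2/(\mu NET)$. This matches the order in [7], [8] when their delays are of order $\beta$, and it holds here for schedules that depend on the noise.

## VI. Conclusion

We gave a convergence bound for diversity-based FL without exponential dependence on the AoI, and we found the exact worst-case bias. With the usual diversity cost, the AoI affects the limiting accuracy as well as the speed. The first-report reference removes both the AoI and the gradient noise from the bias.

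As in [4], the guarantees assume that the scheduler attains the tolerance $\epsilon$. Our lower bound concerns the worst admissible scheduler as the number of clients grows, and it does not show that the particular two-stage scheduler of [4] attains this bias. We do not claim that the dependence on $\kappa$ in (4), or the extra term for $m<M$, is optimal.

## Appendix

Here we prove Lemma 3. For both choices of $\Phi$, the gradient $\nabla\Phi$ is $\Lambda$-Lipschitz, and Assumptions 1 and 2 give

$$\langle\nabla\Phi,\nabla F\rangle\ge\|\nabla\Phi\|^2,\qquad 2\mu\Phi\le\|\nabla\Phi\|^2\le2\Lambda\Phi,\qquad \Lambda\|\nabla F\|\le L\|\nabla\Phi\|. \tag{16}$$

If $T<10\kappa\ell$, the claim follows from $\mathbb E[\Phi(w_{TE})]\le G^2/(2\mu)$. Otherwise, choose an integer $t_0\in[8\kappa\ell,9\kappa\ell]$ with $t_0\equiv T+1\pmod\ell$. For $t\in\{t_0-\ell,t_0,\dots,T+1\}$, put

$$\tau=\frac{t+\gamma/E}{\ell},\qquad \delta=\frac{\kappa G}{\tau}.$$

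The number $\tau$ increases by one per block. We have $\tau\ge7\kappa$, $\ell h_t=2/(\mu\tau)$, $L\ell h_tG=2\delta$, and $h_{t-\ell-1}/h_{t+\ell}\le1+c/\tau$.

*1) One Block as One Step:* By (5) and conditional Jensen's inequality,

$$\Big\|\frac1{|\mathcal M_j|}\sum_{n\in\mathcal M_j}\|q_j^n\|\Big\|_2\le C_jG .$$

Hence $\|x_{j+1}-x_j\|_2\le C_jG$. All stored reports are at most $\beta+1\le\ell$ rounds old, including at $t=T+1$. Summing over those rounds gives $L\|S_t\|_2\lesssim\delta$, and therefore $\|\nabla F(z_t)\|_2\lesssim G$.

Let $t\le T+1-\ell$. For $t-\ell\le j<t+\ell$ and $n\in\mathcal M_j$, smoothness and (5) give $\|q_j^n-\xi_j^n-h_t\nabla F_n(z_t)\|\le X$, where

$$X=\sum_{i=t-\ell}^{t+\ell-1}\big(LC_i^2\Gamma_i+Lh_{t-\ell-1}\|x_{i+1}-x_i\|\big)+(h_{t-\ell-1}-h_{t+\ell})\Gamma_t+Lh_t\|S_t\| .$$

This bound holds pathwise for all such $j$ and $n$ at once, so it applies at random indices. Also, $\|X\|_2\lesssim h_t\delta$.

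Substitute this approximation in (9). Since $\omega_j|\mathcal M_j|\le1$, the error is at most $3X$ per round. Summing over the block and using (10), we obtain

$$z_{t+\ell}=z_t-\frac2{\mu\tau}g_t,\qquad g_t=\nabla F(z_t)+b_t+\psi_t+d_t,\qquad \|d_t\|_2\lesssim\delta. \tag{17}$$

The term $(h_{t-\ell-1}/h_t-1)(b_t+\psi_t)$ has been included in $d_t$.

*2) Descent:* Let $t\ge t_0$, and put

$$\phi_t=\mathbb E[\Phi(z_t)],\qquad v=\|\nabla\Phi(z_t)\|_2,\qquad \Delta=\|\nabla F(z_t)\|_2+B+\varsigma+\delta .$$

By (17), $\|g_t\|_2\lesssim\Delta$ and $\|g_{t-\ell}\|_2\lesssim G$. The second bound gives $L\|z_t-z_{t-\ell}\|_2\lesssim\delta$, which in turn improves it to $\|g_{t-\ell}\|_2\lesssim\Delta$. Since $z_{t-\ell}$ is $\mathcal F_{t-\ell}$-measurable,

$$|\mathbb E\langle\nabla\Phi(z_t),\psi_t\rangle|=|\mathbb E\langle\nabla\Phi(z_t)-\nabla\Phi(z_{t-\ell}),\psi_t\rangle|\lesssim\frac{\Lambda\Delta^2}{\mu\tau}.$$

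Define $Q=B\delta+\delta^2+\Lambda\varsigma^2/(\mu\tau)$. The last inequality in (16), with $\|\nabla F(z_t)\|_2\lesssim G$ and $B\lesssim G$, gives $\Lambda\Delta^2/(\mu\tau)\lesssim v\delta+Q$. Smoothness of $\Phi$, (16), and (17) now yield

$$\phi_{t+\ell}\le\phi_t+\frac2{\mu\tau}\big[-v^2+v(B+c\delta)+cQ\big].$$

Fix $\rho\in(0,1/2]$ and let $\lambda=2+2\rho$. Using $vb\le\frac{1-\rho}2v^2+\frac{b^2}{2(1-\rho)}$ and $v^2\ge2\mu\phi_t$, we get

$$\phi_{t+\ell}\le\Big(1-\frac\lambda\tau\Big)\phi_t+\frac1{\mu\tau}\Big[\frac{B^2}{1-\rho}+cQ\Big]. \tag{18}$$

*3) Summation:* Let $\tau_0$ be the value of $\tau$ at $t_0$. Let $\tau_*,\delta_*,Q_*$ be the values of $\tau,\delta,Q$ at $T+1$. Multiply (18) by $\tau^\lambda$, use $\tau^\lambda(1-\lambda/\tau)\le(\tau-1)^\lambda$, and sum over $\tau=\tau_0,\dots,\tau_*-1$. Comparison with integrals gives

$$\sum\tau^{\lambda-1}\le\frac{\tau_*^\lambda}\lambda,\qquad \sum\tau^{\lambda-2}\le\tau_*^{\lambda-1},\qquad \sum\tau^{\lambda-3}\le\frac{\tau_*^{\lambda-2}}{2\rho}.$$

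Since $\tau_0\le13\kappa$ and $\phi_{t_0}\lesssim G^2/\mu$, the initial term satisfies $(\tau_0/\tau_*)^\lambda\phi_{t_0}\lesssim\delta_*^2/\mu$. Moreover, $(\tau_*/(\tau_*-1))^\lambda\le1+c/\tau_*$ and $B^2/\tau_*\lesssim B\delta_*$. Therefore

$$\phi_{T+1}\le\frac{B^2}{2\mu(1-\rho^2)}+\frac c\mu\Big(Q_*+\frac{\delta_*^2}\rho\Big).$$

Choosing $\rho=\delta_*/(2B+2\delta_*)$ gives $\phi_{T+1}\le B^2/(2\mu)+cQ_*/\mu$.

Finally, $w_{TE}=z_{T+1}-S_{T+1}$ and $\|S_{T+1}\|_2\lesssim\delta_*/L$. By smoothness and (16),

$$\mathbb E[\Phi(w_{TE})]\le\phi_{T+1}+\sqrt{2\Lambda\phi_{T+1}}\,\|S_{T+1}\|_2+\frac\Lambda2\|S_{T+1}\|_2^2\le\frac{B^2}{2\mu}+\frac{cQ_*}\mu .$$

Since $\tau_*\ge T/\ell$, the lemma follows. ∎
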